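# Learning Average-reward MDPs without Modeling the Bias Function or the Uncontrolled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for average-reward Markov decision processes (AMDPs) with function approximation rely on a small class that contains the optimal bias function or the transition kernel. We show that it is enough for the *effect of the actions* to be simple. Suppose that $Q^*(s,a)=b(s)+\langle\phi(s,a),w^*\rangle$ for known $d$-dimensional features and an arbitrary function $b$. Suppose also that the differences $P(\cdot|s,a)-P(\cdot|s,a')$ span an unknown space of dimension $k$. Under the Bellman optimality equation, our algorithm has regret $\tilde O(H(d+k)\sqrt{dT})$ on a single trajectory, where $H$ bounds the bias span. It needs no completeness, mixing or resets, and the bound does not depend on the number of actions. In particular, the $\tilde O(Hd^{3/2}\sqrt T)$ guarantee for linear AMDPs survives arbitrary action-independent misspecification of both rewards and transitions. We also show that linearity cannot be replaced by a small covering number: for general finite classes, regret of order $T^{2/3}$ is unavoidable already when $k=1$.

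## 1 Introduction

An AMDP describes an agent that acts along one unending trajectory and is judged by its long-run reward. Learning in such problems was first understood for tabular and linear models (Jaksch et al., 2010; Wei et al., 2021). He, Zhong and Yang (2024) unified these results through the average-reward generalized eluder coefficient (AGEC) and the algorithm LOOP. Their framework admits two kinds of hypotheses. A value-based hypothesis proposes $(Q^*,J^*)$, and a model-based hypothesis proposes the rewards and transitions.

Both kinds must predict things that the agent cannot influence. Regret, however, is the sum of the *gaps* $V^*(s_t)-Q^*(s_t,a_t)$, up to a martingale and a bounded term. Potential-based reward shaping (Ng et al., 1999) changes $V^*$ arbitrarily and leaves every gap unchanged. Thus two problems can be equivalent for decision making while only one of them fits a small value or model class.

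For contextual bandits, it suffices to model the differences between actions (Greenewald et al., 2017; Krishnamurthy et al., 2018). We ask whether this remains true when actions affect the future. There are two obstacles.

- **No Bellman backups.** Without a model of $V^*$, the learner cannot evaluate the next state. A rollout does not supply this value either, because the trajectory never terminates and need not mix.
- **No structure in the visited states.** If the uncontrolled dynamics are arbitrary, the agent may keep meeting entirely new states, and the transition kernel need not be low rank or coverable.

We overcome both at the rate $\sqrt T$. Our contributions are as follows.

- **Gap-based hypotheses.** We introduce a third kind of hypothesis, which proposes only the gaps and the optimal gain. Its complexity is measured by a *cross-refutation number*.
- **The CROP algorithm.** Cross-Refutation with OPtimism has $\tilde O(\sqrt T)$ regret whenever this number is small (Theorem 4.1). It never forms a value function.
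- **Only the effect of actions needs structure.** The cross-refutation number is $O(d+k)$ whatever the uncontrolled dynamics are (Theorem 3.1). This yields our main result, Theorem 4.2.
- **A limit for nonlinear classes.** With $N\le T^{1/3}$ hypotheses, two actions and $k=1$, the regret can be $\Omega(\sqrt{NT})$ (Theorem 4.3).

| Result | What must be modeled | Condition | Regret in the linear case |
|---|---|---|---|
| Wei et al. (2021) | rewards and transitions | linear AMDP | $Hd^{3/2}\sqrt T$ |
| He et al. (2024) | $Q^*$ or the model | completeness, low AGEC | $H^{3/2}d^{3/2}\sqrt T$ |
| Krishnamurthy et al. (2018) | reward differences | bandit regret only | $d\sqrt T$ |
| **CROP** | gaps | control rank $k$ | $H(d+k)\sqrt{dT}$ |

*Table 1. The closest results, without logarithmic factors. A linear AMDP has $k\le d$, and so does every action-independent perturbation of it.*

### 1.1 Related Work

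**Average-reward MDPs.** Besides the works above, Hong and Tewari (2025) give an efficient algorithm for linear AMDPs, and Zamir et al. (2026) give optimal variance-dependent tabular bounds. Standard guarantees for misspecified linear MDPs lose a term linear in $T$, even if the error does not depend on the action (Jin et al., 2020). We know of no earlier $\sqrt T$ bound that leaves both the bias function and the uncontrolled dynamics unmodeled.

**Modeling only the effect of actions.** Writing regret as a sum of gaps goes back to Mandl (1974). Murphy (2003) and Robins (2004) model gaps with an arbitrary baseline to estimate treatment regimes from given data, and Pan et al. (2022) fit advantages to observed returns. These works do not address exploration. The bandit results cited above do. They even allow adversarial baselines with no span condition, but their benchmark ignores the effect of an action on later rounds.

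**Techniques that we borrow.** Elimination by aggregated residuals comes from Jiang et al. (2017); see also Dong et al. (2020). Abandoning a policy when it falls behind its promised reward appears in Azar et al. (2013). Bounding the trace of a low-rank matrix to analyze a randomly drawn hypothesis follows Russo and Van Roy (2016). Our decomposition of the kernel is in the spirit of Nummelin (1978), applied across actions instead of across states.

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$. Vectors carry the Euclidean norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a signed measure, $\|\mu\|=|\mu|(\mathcal S)$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides logarithms.

An AMDP has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, an unknown reward $r:\mathcal S\times\mathcal A\to[-1,1]$ and an unknown kernel $P$. At step $t$ the agent takes $a_t$ in state $s_t$, receives $r_t=r(s_t,a_t)$ and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. All functions are measurable. Throughout, we make the same recurrence assumption as He et al. (2024).

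**Assumption 1 (Bellman optimality equation).** There are $J^*\in[-1,1]$ and bounded functions $Q^*,V^*$ with
$$J^*+Q^*(s,a)=r(s,a)+PV^*(s,a),\qquad V^*(s)=\max_aQ^*(s,a).$$
A number $H\ge\mathrm{sp}(V^*)+4$ is known, where $\mathrm{sp}(V)=\sup V-\inf V$.

The gap function is $G^*(s,a)=V^*(s)-Q^*(s,a)$. It satisfies
$$r(s,a)+G^*(s,a)-J^*=V^*(s)-PV^*(s,a),\tag{2.1}$$
so $0\le G^*\le H-2$.

**Learning Objective.** We seek to minimize $\mathrm{Reg}(T)=\sum_{t=1}^T(J^*-r_t)$.

## 3 Gap-based Function Approximation

**Definition 1 (Gap-based hypothesis).** A gap-based class $\mathcal H$ is a finite set of pairs $f=(G_f,J_f)$, where $J_f\in[-1,1]$ and $G_f:\mathcal S\times\mathcal A\to[0,H]$ satisfies $\min_aG_f(s,a)=0$ for all $s$. The policy $\pi_f$ takes the first action with zero gap. We write $N=|\mathcal H|$.

The *residual* of $f$ is $e_f=G_f-G^*+J^*-J_f$. It satisfies
$$|e_f|\le2H,\qquad e_f(s,\pi_f(s))\le J^*-J_f.\tag{3.1}$$

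**Assumption 2 (Realizability).** For a known $\zeta\ge0$, some $f^\circ\in\mathcal H$ has $J_{f^\circ}\ge J^*$ and $\|e_{f^\circ}\|_\infty\le\zeta$.

On a stretch of trajectory, with time counted from its start, define
$$S_f(t)=\sum_{l\le t}e_f(s_l,a_l),\qquad \hat S_f(t)=\sum_{l\le t}\big(r_l+G_f(s_l,a_l)-J_f\big).$$
The second sum is observable. By (2.1),
$$\hat S_f(t)-S_f(t)=\sum_{l\le t}\big(V^*(s_l)-PV^*(s_l,a_l)\big).\tag{3.2}$$
This error is of order $H\sqrt t$ and is the same for every $f$. Hence long sums of residuals can be measured without any knowledge of $V^*$ beyond its span.

### 3.1 Cross-refutation Numbers

A hypothesis whose policy earns less than it promised refutes itself. Learning is fast if the same data usually refute other hypotheses too.

**Definition 2 (Cross-refutation number).** An integer $m\ge1$ is a cross-refutation number of $\mathcal H$ if the following holds for every $n\ge1$, every $\tau\ge4H\sqrt n$, every initial state, and all $f_1,\dots,f_m\in\mathcal H$ with $J_{f_i}\ge J^*-\sqrt m\,\tau/n$. Let $\mathbb P_i$ be the law of the trajectory under $\pi_{f_i}$. Let $\mathcal I_i$ be the event that, for some $t\le n$,
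$$S_{f_i}(t)\le-200\sqrt m\,\tau\qquad\text{and}\qquad\max_{j\ne i}\max_{u\le t}|S_{f_j}(u)|\le\tau .$$
Then $\frac1m\sum_i\mathbb P_i(\mathcal I_i)\le\frac78$.

This condition bounds the number of policy switches, as transferability does in AGEC. It involves no squared Bellman errors, so it needs no completeness assumption.

### 3.2 Relation with Structural Conditions

**Definition 3 (Contrast dimension and control rank).** The contrast dimension of $\mathcal H$ is the dimension of the span of the functions $(s,a,a')\mapsto G_f(s,a)-G_f(s,a')$, $f\in\mathcal H$. The control rank of the AMDP is the dimension of
$$\mathcal M=\mathrm{span}\{P(\cdot|s,a)-P(\cdot|s,a'):s\in\mathcal S,\ a,a'\in\mathcal A\}.$$

Both notions compare actions at the same state. For example, an arbitrary Markov chain in which actions affect only the reward has control rank zero.

**Theorem 3.1 (Simple action effects imply cross-refutation).** Let $d,k\ge1$ bound the contrast dimension and the control rank. Then every $m\ge2^{12}(d+k)$ is a cross-refutation number.

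The definition also covers classes with low-dimensional Bellman errors, whatever their control rank. These include the linear, linear Bellman complete and linear $Q^*/V^*$ examples of He et al. (2024).

**Lemma 3.2.** Suppose $G_f=V_f-Q_f$, where $V_f=\max_aQ_f$ has span at most $H$. Suppose the Bellman errors $\mathcal E_f=Q_f+J_f-r-PV_f$ span a space of dimension at most $d$, where $d\ge1$. Then every $m\ge12d$ is a cross-refutation number.

## 4 Cross-refutation with Optimism

CROP draws a random hypothesis among the nearly most optimistic survivors. It follows that hypothesis until a time limit is reached or the reward falls far short of the promise. It then tests every hypothesis on the data just collected. Its parameters are
$$\iota=\log(4T^2/\delta),\qquad K=\lceil m\log N+\iota\rceil,$$
$$\tau_n=4H\sqrt{n\iota}+2\zeta n,\qquad\Theta_n=200\sqrt m\,\tau_n,\qquad\epsilon_n=\sqrt m\,\tau_n/n .$$

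> **Algorithm 1: CROP$(\mathcal H,m,H,\zeta,T,\delta)$**
>
> Set $\mathcal B\leftarrow\mathcal H$. For each *stage* $n=1,2,4,\dots$, set $\mathcal C\leftarrow\emptyset$ and repeat the following *epoch* until $K$ epochs of the stage have lasted $n$ steps.
>
> 1. If $\mathcal C$ is empty, form a new *pool* $\mathcal C\leftarrow\{f\in\mathcal B:J_f\ge\max_{g\in\mathcal B}J_g-\epsilon_n\}$.
> 2. Draw $f$ uniformly from $\mathcal C$.
> 3. Follow $\pi_f$ until the epoch has lasted $n$ steps or $\hat S_f\le-2\Theta_n$. Sums start at the beginning of the epoch.
> 4. Remove from $\mathcal B$ and $\mathcal C$ every $g$ for which $|\hat S_g|$ exceeded $\tau_n/2$ at some time in the epoch.
>
> Stop after $T$ steps. If $\mathcal B$ becomes empty, act arbitrarily.

Like LOOP, the algorithm is not computationally efficient in general.

**Theorem 4.1 (Regret).** Let Assumptions 1 and 2 hold, let $m$ be a cross-refutation number of $\mathcal H$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, CROP satisfies
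$$\mathrm{Reg}(T)\le O\Big(H\sqrt{m(m\log N+\iota)\,\iota\,T}+\sqrt m\,\zeta T\Big).$$

**Theorem 4.2 (Main result).** Let Assumption 1 hold, and let the control rank be at most a known $k\ge1$. Suppose that, for known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and a known $\zeta_0\in[0,1]$, there are $w^*\in\mathbb R^d$ and a function $b:\mathcal S\to\mathbb R$ with
$$|Q^*(s,a)-b(s)-\langle\phi(s,a),w^*\rangle|\le\zeta_0\quad\text{for all }s,a.$$
Then CROP, run on a class constructed from $\phi$, $H$ and $T$, satisfies with probability at least $1-\delta$
$$\mathrm{Reg}(T)\le O\Big(H(d+k)\sqrt{dT}\,\log(HT/\delta)+\sqrt{d+k}\;\zeta_0T\Big).$$

Only error that depends on the action is charged. Nothing further is assumed about $b$, and the space $\mathcal M$ is unknown. The rate $\sqrt T$ is optimal, since stochastic bandits are a special case. Appendix A gives examples.

Some condition on the dynamics is needed. A linear $Q^*$ alone is exponentially hard in finite horizon (Weisz et al., 2021), and restarting a finite-horizon MDP produces an AMDP with the same gaps. The next theorem shows that the contrast dimension cannot be replaced by $\log N$.

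**Theorem 4.3 (Lower bound).** Let $4\le N\le T^{1/3}$. There is a gap-based class of size $N$, on a finite state space with two actions, with the following property. For every algorithm, there are an initial state and an AMDP with control rank $1$, $\mathrm{sp}(V^*)\le4$ and $(G^*,J^*)\in\mathcal H$ such that
$$\mathbb E\,\mathrm{Reg}(T)\ge\sqrt{NT}/60-5 .$$

For $N=\lfloor T^{1/3}\rfloor$, the bound is of order $T^{2/3}$ although $\log N\le\log T$.

## 5 Proof Overview of Regret Analysis

**Part 1: Counting epochs.** An epoch of stage $n$ costs $O(\Theta_n)$. Apply Definition 2 to $m$ independent draws from the pool. It shows that, with constant probability, an epoch either lasts $n$ steps or eliminates an $\Omega(1/m)$ fraction of the pool. Each stage therefore has $O(K)$ epochs.

**Part 2: Removing the actions.** Collect the residuals of $m$ hypotheses into a vector in $\mathbb R^m$. Changing the action moves this vector within a subspace of dimension at most $d+1$. Projecting that subspace out leaves a function $\mathbf z$ of the state alone. If hypothesis $i$ refutes only itself, its policy drives $\sum_t\mathbf z(s_t)$ close to the $i$-th coordinate direction. It remains to show that policies can steer such a sum in only $O(k)$ directions.

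**Part 3: Bounding the directions of steering.** We split the trajectory into *excursions*, whose law given their first state does not depend on the policy. Excursions may be long and complicated, and the learner never identifies them. Their starting points, however, follow a Hilbert–Schmidt kernel, which has only $O(k)$ large singular values. As a result, the expected counting measure of the starting points lies within distance $O(\sqrt k)$ of one fixed $O(k)$-dimensional space, *however many excursions there are*. A trace inequality finishes the proof.

## 6 Conclusion

An agent can have $\sqrt T$ regret on one trajectory without being able to predict rewards, states or values. It suffices that the differences between actions have low dimension. Several questions remain open: computational efficiency, the optimal dependence on $H$, $d$ and $k$, approximate control rank, and the minimax rate for general gap-based classes.

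## References

- Azar, Lazaric and Brunskill (2013). Regret bounds for reinforcement learning with policy advice. ECML-PKDD.
- Dong, Peng, Wang and Zhou (2020). $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT.
- Greenewald, Tewari, Klasnja and Murphy (2017). Action centered contextual bandits. NeurIPS.
- He, Zhong and Yang (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. arXiv:2404.12648.
- Hong and Tewari (2025). A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997.
- Jaksch, Ortner and Auer (2010). Near-optimal regret bounds for reinforcement learning. JMLR.
- Jiang, Krishnamurthy, Agarwal, Langford and Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
- Jin, Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
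- Krishnamurthy, Wu and Syrgkanis (2018). Semiparametric contextual bandits. ICML.
- Mandl (1974). Estimation and control in Markov chains. Advances in Applied Probability.
- Murphy (2003). Optimal dynamic treatment regimes. JRSS B.
- Ng, Harada and Russell (1999). Policy invariance under reward transformations. ICML.
- Nummelin (1978). A splitting technique for Harris recurrent Markov chains. Z. Wahrscheinlichkeitstheorie verw. Gebiete.
- Pan, Gürtler, Neitz and Schölkopf (2022). Direct advantage estimation. NeurIPS.
- Robins (2004). Optimal structural nested models for optimal sequential decisions. Second Seattle Symposium in Biostatistics.
- Russo and Van Roy (2016). An information-theoretic analysis of Thompson sampling. JMLR.
- Wei, Jafarnia-Jahromi, Luo and Jain (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. AISTATS.
- Weisz, Amortila and Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT.
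- Zamir, Zurek and Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

# Appendix

## A Concrete Examples

Assumption 1 is in force in each example.

**Linear AMDPs with arbitrary action-independent error.** Let
$$r(s,a)=r_0(s)+\langle\phi(s,a),\theta\rangle,\qquad P(\cdot|s,a)=P_0(\cdot|s)+\langle\phi(s,a),\mu(\cdot)\rangle,$$
where $\mu$ is a vector of $d$ finite signed measures. The function $r_0$ and the signed kernel $P_0$ are unknown and arbitrary. The control rank is at most $d$, and Theorem 4.2 applies with $\zeta_0=0$ and $w^*=\theta+\int V^*d\mu$. The regret is $\tilde O(Hd^{3/2}\sqrt T)$, which is the bound of Wei et al. (2021) for the case $r_0=0$, $P_0=0$.

**Low-rank dynamics with unknown features.** If $P$ has rank $k$, its control rank is at most $k$. Theorem 4.2 then needs only the differences $Q^*(s,a)-Q^*(s,a')$ to be linear in $\phi$. These features may be unrelated to the factorization of $P$.

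**Shaped rewards.** Replacing $r$ by $r+u-Pu$ turns $V^*$ into $V^*+u$ and preserves $G^*$, $J^*$ and $P$. If $|r|\le1/2$, this is allowed for every $u$ with $\|u\|_\infty\le1/4$, and Theorem 4.2 covers all these problems with $H+1$ in place of $H$. When $\mathcal S$ is infinite, a value class that realizes all of them has infinite covering number at scale $1/8$.

**Unobserved states.** In Theorem 4.2, CROP reads only $\phi(s_t,\cdot)$ and $r_t$. The guarantee therefore holds even if the state is hidden and the observed features are not Markov.

## B Proof of Main Results for CROP

### B.1 Proof of Theorem 4.1

**Step 1: Concentration and optimism.** On an interval of length $\ell$, the right side of (3.2) is a telescoping term of size at most $H$ plus a martingale whose increments have range at most $H$. Apply the Azuma–Hoeffding inequality and a union bound over at most $T^2$ intervals. With probability at least $1-\delta/2$, every such sum has absolute value at most
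$$H+H\sqrt{\ell\iota/2}\le2H\sqrt{\ell\iota}.$$
Call this event $\mathcal G$. On $\mathcal G$, the following hold in stage $n$.

(a) We have $|\hat S_{f^\circ}|\le\tau_n/2$, so $f^\circ$ is never removed. Hence every member of a pool has $J_f\ge J^*-\epsilon_n$.

(b) If $|S_g|$ exceeds $\tau_n$ during an epoch, then $g$ is removed.

(c) If an epoch ends because $\hat S_f\le-2\Theta_n$, then $S_f\le-\Theta_n$ at its end.

Since $G_f$ vanishes along $\pi_f$, each epoch satisfies
$$\sum_t(J_f-r_t)=-\hat S_f\le2\Theta_n+2\le3\Theta_n.\tag{B.1}$$
By (a), its regret is at most $3\Theta_n+n\epsilon_n\le4\Theta_n$.

**Step 2: Few epochs are wasted.** Call an epoch *wasted* if all of the following hold:

- every member of its pool has $J_g\ge J^*-\epsilon_n$;
- $S_f\le-\Theta_n$ at its end;
- less than a $1/(16m)$ fraction of its pool has $|S_g|>\tau_n$ at some time in the epoch.

Condition on the history before the epoch, and let $p$ be the probability that it is wasted. If the first condition fails, then $p=0$.

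Otherwise, draw $f_1,\dots,f_m$ independently and uniformly from the pool. Run $\pi_{f_i}$ for $n$ steps from the current state. With probability $p$, the epoch that CROP would cut from this trajectory is wasted. The other draws are independent of $f_i$ and of the trajectory. So, given a wasted epoch, they all stay within $\tau_n$ during it with probability at least $15/16$, and then $\mathcal I_i$ occurs. Averaging over $i$ and using Definition 2 gives $\frac{15}{16}p\le\frac78$. Thus $p\le14/15$.

Apply Azuma–Hoeffding to every range of consecutive epoch indices, counting epochs that never occur as not wasted. With probability at least $1-\delta/4$, any $M$ consecutive epochs contain at most $14M/15+\sqrt{M\iota/2}$ wasted ones. If $M'$ of them are not wasted, this gives
$$M\le30M'+113\,\iota.\tag{B.2}$$
From now on we assume this event and $\mathcal G$.

**Step 3: A stage has $O(K)$ epochs.** Stage $1$ has at most $K$ epochs. Let $n\ge2$. The last epoch of stage $n/2$ lasted $n/2$ steps; let $f$ be its hypothesis. By (2.1) and $G^*\ge0$, that epoch has $\sum_t(r_t-J^*)\le\tau_{n/2}/2$. Adding (B.1) gives
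$$\tfrac n2(J_f-J^*)\le3\Theta_{n/2}+\tau_{n/2}/2 .$$
Also $\max_{g\in\mathcal B}J_g\le J_f+\epsilon_{n/2}$, since $f$ belonged to a pool. At the start of stage $n$ we therefore have
$$\max_{g\in\mathcal B}J_g-J^*\le\frac{4\Theta_{n/2}}{n/2}\le1600\,\eps_n\quad\text{with }\eps_n:=\epsilon_n .$$
Each exhausted pool lowers this maximum by more than $\epsilon_n$, and the maximum never falls below $J^*$. So the stage has at most $1601$ pools.

By (a)–(c), an epoch that is not wasted either lasts $n$ steps, or is cut off at time $T$, or removes at least a $1/(16m)$ fraction of its pool. The last case occurs at most $16m\log N+1$ times per pool. Hence $M'=O(K)$, and (B.2) gives $M=O(K)$.

**Step 4: Summing over stages.** Let $n_*$ be the last stage. If $n_*=1$, then $T\le K$ and $\mathrm{Reg}(T)\le2T\le2\sqrt{KT}$. Otherwise stage $n_*/2$ was completed, so $n_*\le2T/K$. Since $\Theta_{2n}\ge\sqrt2\,\Theta_n$,
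$$\mathrm{Reg}(T)\le O(K\Theta_{n_*})\le O\big(H\sqrt{mK\iota T}+\sqrt m\,\zeta T\big).\qquad\square$$

### B.2 Proof of Theorem 4.2

Define
$$G_w(s,a)=\max_{a'}\langle\phi(s,a')-\phi(s,a),w\rangle,\qquad\|w\|_\phi=\sup_{s,a,a'}|\langle\phi(s,a')-\phi(s,a),w\rangle| .$$
The latter is a seminorm on the subspace where it is finite. It satisfies $\|w\|_\phi=\|G_w\|_\infty$ and $\|G_w-G_{w'}\|_\infty\le\|w-w'\|_\phi$.

The function $b$ cancels in gaps, so $\|G_{w^*}-G^*\|_\infty\le2\zeta_0$. In particular $\|w^*\|_\phi\le H$. By the volume bound in the quotient normed space, the ball $\{\|w\|_\phi\le H\}$ contains a $1/T$-net of size at most $(1+2HT)^d$.

Let $\mathcal H$ consist of the pairs $(G_w,J)$ with $w$ in this net and $J$ a multiple of $1/T$ in $[-1,1]$. Rounding $J^*$ upward shows that Assumption 2 holds with $\zeta=2\zeta_0+2/T$. The contrast dimension is at most $d$, because $G_w(s,a)-G_w(s,a')$ is linear in $w$. Now apply Theorems 3.1 and 4.1 with $m=2^{12}(d+k)$ and $\log N=O(d\log(HT))$. $\square$

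## C Proof of Results about Complexity Measures

### C.1 Excursions

Let $P_\wedge(\cdot|s)=\bigwedge_aP(\cdot|s,a)$ be the largest measure below all the $P(\cdot|s,a)$, and put $q(s)=1-P_\wedge(\mathcal S|s)$. When $q(s)>0$, define the probability measure $R(\cdot|s,a)$ by
$$P(\cdot|s,a)=P_\wedge(\cdot|s)+q(s)R(\cdot|s,a).\tag{C.1}$$
These kernels, and the densities used below, have jointly measurable versions because $\mathcal S$ is standard Borel.

**Lemma C.1.** There is a probability measure $\lambda$ such that $|\mu|\le k\|\mu\|\lambda$ for all $\mu\in\mathcal M$. Whenever $q(s)>0$, we have $R(\cdot|s,a)\le2k\lambda$ and $R(\cdot|s,a)-R(\cdot|s,a')\in\mathcal M$.

*Proof.* If $\mathcal M=\{0\}$, then $q\equiv0$ and any $\lambda$ works. Otherwise, use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $\mu_1,\dots,\mu_{k'}$ be such a basis of $\mathcal M$, and set $\lambda=\frac1{k'}\sum_l|\mu_l|$. This gives the first claim.

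By (C.1), $\|P(\cdot|s,a)-P(\cdot|s,a')\|\le2q(s)$. Hence $P(\cdot|s,a)-2kq(s)\lambda\le P(\cdot|s,a')$ for every $a'$. Taking the infimum over $a'$ gives $q(s)R(\cdot|s,a)\le2kq(s)\lambda$. The last claim follows by subtracting two instances of (C.1). $\square$

Fix $n$. An *excursion* from $y$ is a random sequence $\omega=(y_1,\dots,y_\ell)$ with $y_1=y$, generated as follows. At $y_l$ with $l<n$, it ends with probability $q(y_l)$, and otherwise it moves according to $P_\wedge(\cdot|y_l)/(1-q(y_l))$. It always ends at $l=n$. Its law $\Omega(\cdot|y)$ involves no actions.

For a deterministic stationary policy $\pi$, put $R^\pi_\omega=R(\cdot|y_\ell,\pi(y_\ell))$ if $\ell<n$, and $R^\pi_\omega=\lambda$ if $\ell=n$. Starting from $Y_1=s_1$, generate
$$\omega_u\sim\Omega(\cdot|Y_u),\qquad Y_{u+1}\sim R^\pi_{\omega_u},\qquad u=1,2,\dots$$
By (C.1), the first $n$ states of the concatenation $\omega_1\omega_2\cdots$ have the law of the trajectory under $\pi$. Below we identify measures with their densities with respect to $\lambda$.

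**Lemma C.2 (Occupancy of starting points).** There is a subspace $\mathcal U\subset L^2(\lambda)$ of dimension at most $9k$ with the following property. For every $\pi$, every $s_1$, and every stopping time $1\le\sigma\le n$ of $(\omega_u)$, the measure
$$\nu=\mathbb E\sum_{u=2}^\sigma\delta_{Y_u}$$
is within $L^2(\lambda)$-distance $4\sqrt k$ of $\mathcal U$.

*Proof.* Fix a reference policy $\pi_0$, and let $\Gamma(y,\cdot)=\int R^{\pi_0}_\omega\,\Omega(d\omega|y)$.

The event $\{\sigma\ge u\}$ is determined by $\omega_1,\dots,\omega_{u-1}$. Therefore $\nu=\mathbb E\sum_{u<\sigma}R^\pi_{\omega_u}$, which has a bounded density. By Lemma C.1, replacing $\pi$ with $\pi_0$ in the summands changes this expression by an element of $\mathcal M$. For the same measurability reason, $\mathbb E\sum_{u=2}^\sigma R^{\pi_0}_{\omega_u}=\nu\Gamma$. Hence
$$\nu-\nu\Gamma\in\rho-\rho'+\mathcal M,\qquad\rho=\mathbb E R^{\pi_0}_{\omega_1},\quad\rho'=\mathbb E R^{\pi_0}_{\omega_\sigma}.\tag{C.2}$$
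Both $\rho$ and $\rho'$ are probability densities bounded by $2k$. Thus $\|\rho-\rho'\|_2^2\le\|\rho\|_2^2+\|\rho'\|_2^2\le4k$.

Each $\Gamma(y,\cdot)$ is also a probability density bounded by $2k$. So the operator $\nu\mapsto\nu\Gamma$ has squared Hilbert–Schmidt norm at most $2k$, and at most $8k$ of its singular values exceed $1/2$. Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ has rank at most $8k$ and $\Gamma_2$ has operator norm at most $1/2$. Then (C.2) gives
$$\nu\in(\rho-\rho')(I-\Gamma_2)^{-1}+\mathcal U,\qquad\mathcal U=(\mathcal M+\mathrm{range}\,\Gamma_1)(I-\Gamma_2)^{-1}.$$
The inverse has norm at most $2$, which proves the lemma. $\square$

**Lemma C.3 (Few directions of steering).** Let $\mathbf c$ map excursions to $\mathbb R^m$, with $\|\mathbf c\|\le C_1$. Let $1\le\sigma\le n$ be a stopping time such that $\mathbf X=\sum_{u\le\sigma}\mathbf c(\omega_u)$ always has norm at most $C_2$. Let $\mathbb E_1,\dots,\mathbb E_m$ be the expectations under $m$ deterministic stationary policies started at the same state. Then
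$$\Big|\sum_i\mathbb E_iX_i\Big|\le C_2\sqrt{(9k+1)m}+4C_1\sqrt{km}.$$

*Proof.* Let $W$ be the matrix with entries $W_{ij}=\mathbb E_iX_j$, and put $\bar{\mathbf c}(y)=\int\mathbf c\,d\Omega(\cdot|y)$. Row $i$ of $W$ equals $\bar{\mathbf c}(s_1)+\int\bar{\mathbf c}\,d\nu_i$, where $\nu_i$ is the measure of Lemma C.2 for policy $i$.

Write $\nu_i$ as an element of $\mathcal U$ plus a remainder $\xi_i$ with $\|\xi_i\|_2\le4\sqrt k$. Then $W=L+D$, where $L$ has rank at most $9k+1$ and $D=\int\boldsymbol\xi\,\bar{\mathbf c}^\top d\lambda$. By Cauchy–Schwarz,
$$\|D\|_*\le C_1\int\|\boldsymbol\xi\|\,d\lambda\le4C_1\sqrt{km}.$$
Let $\Pi_L$ be the orthogonal projection onto the column space of $L$. Then
$$|\mathrm{tr}\,W|=|\mathrm{tr}(\Pi_LW)+\mathrm{tr}((I-\Pi_L)D)|\le\sqrt{9k+1}\,\|W\|_F+\|D\|_* .$$
Finally, $\|W\|_F\le C_2\sqrt m$. $\square$

### C.2 Proof of Theorem 3.1

Fix the data of Definition 2. Divide all residuals by $200\sqrt m\,\tau$, and put $\eta=1/200$. Write $\mathbf e=(e_{f_j})_{j\in[m]}$, and let $\mathbf S=(S_j)_{j\in[m]}$ be its partial sums. By (3.1), $\|\mathbf e\|\le\eta$. Moreover, under $\pi_{f_i}$, the sum $S_i$ increases by at most $\eta$ over any subinterval of $[0,n]$.

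**Step 1: Project out the actions.** The vectors $\mathbf e(s,a)-\mathbf e(s,a')$ span a subspace $\mathcal L\subset\mathbb R^m$ of dimension at most $d+1$. The extra dimension is the all-ones direction, contributed by $G^*$. Let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. Then $\mathbf z(s)=\Pi\mathbf e(s,a)$ does not depend on $a$. Put
$$\mathbf Z(t)=\sum_{l\le t}\mathbf z(s_l)=\Pi\mathbf S(t).$$

Let $\mathbf p_i$ be the $i$-th column of $\Pi$, and call $i$ *regular* if $\|\mathbf p_i\|\ge0.9$. Since $\sum_i(1-\|\mathbf p_i\|^2)=\dim\mathcal L$, at most $6\dim\mathcal L$ indices are irregular. If $\mathcal I_i$ occurs with witness time $t\le n$, then
$$S_i(t)\le-1,\qquad\|\mathbf Z(u)-S_i(u)\mathbf p_i\|\le\eta\quad\text{for all }u\le t.\tag{C.3}$$

**Step 2: Define a common stopping rule.** Call an excursion *large* if the sum of $\mathbf z$ over one of its prefixes has norm at least $1/3$. For a large excursion, let $\mathbf c(\omega)$ be the sum over the shortest such prefix. For any other excursion, let it be the sum over all of $\omega$. Then $\|\mathbf c\|\le1/3+\eta$.

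Let $\sigma$ be the first $u$ for which at least one of the following holds:

1. $\omega_u$ is large;
2. $\|\sum_{v\le u}\mathbf c(\omega_v)\|\ge1/3$;
3. the total length of $\omega_1,\dots,\omega_u$ is at least $n$.

This is a stopping time with $\sigma\le n$. Put $\mathbf X=\sum_{u\le\sigma}\mathbf c(\omega_u)$. No excursion before $\omega_\sigma$ is large. Hence $\mathbf X=\mathbf Z(t^\sharp)$, where $t^\sharp$ is the last time counted in $\mathbf c(\omega_\sigma)$. The definition of $\sigma$ also gives
$$\|\mathbf Z(u)\|\le2/3+\eta\le3/4\quad\text{for all }u\le t^\sharp.\tag{C.4}$$

**Step 3: For regular $i$, the event $\mathcal I_i$ implies $X_i\le-1/4$ under $\pi_{f_i}$.** By (C.3), $\|\mathbf Z(t)\|\ge0.9-\eta$. So (C.4) forces $t^\sharp<t\le n$. If condition 3 alone had triggered $\sigma$, we would have $t^\sharp\ge n$. Thus condition 1 or 2 holds, and some $0\le t_0<t^\sharp$ satisfies
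$$\|\mathbf Z(t^\sharp)-\mathbf Z(t_0)\|\ge1/3 .$$
By (C.3), $|S_i(t^\sharp)-S_i(t_0)|\ge1/3-2\eta$. This difference must be negative, because $S_i$ increases by at most $\eta$. Since $S_i(t_0)\le\eta$, we obtain $S_i(t^\sharp)\le-1/3+3\eta$. The $i$-th coordinate of $\mathbf p_i$ is $\|\mathbf p_i\|^2\ge0.81$. Therefore
$$X_i\le-0.81\,(1/3-3\eta)+\eta\le-1/4 .$$

**Step 4: Combine the bounds.** We always have $X_i\le3/4$. For regular $i$, Step 3 then gives $\mathbb P_i(\mathcal I_i)\le3/4-\mathbb E_iX_i$. For irregular $i$, the same inequality holds after adding $1$ on the right. Lemma C.3, with $C_1=1/3+\eta$ and $C_2=3/4$, gives $|\sum_i\mathbb E_iX_i|\le4\sqrt{km}$. Consequently, for $m\ge2^{12}(d+k)$,
$$\frac1m\sum_i\mathbb P_i(\mathcal I_i)\le\frac34+\frac{6(d+1)}m+4\sqrt{\frac km}\le\frac34+\frac1{16}+\frac1{16}=\frac78.\qquad\square$$

### C.3 Proof of Lemma 3.2

Put $U_j=V_{f_j}-V^*$, which has span at most $2H$. By (2.1), $e_{f_j}=-\mathcal E_{f_j}+U_j-PU_j$. Let $D_j(t)$ be the partial sums of $U_j-PU_j$ along the trajectory. Telescoping and Doob's inequality give, under any policy,
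$$\mathbb E\max_{t\le n}D_j(t)^2\le(2H+2H\sqrt n)^2\le\tau^2 .$$
After the rescaling of Appendix C.2, this implies $\mathbb E\max_t\|\mathbf D(t)\|^2\le\eta^2$.

Now let $\mathcal L$ be the span of the vectors $(\mathcal E_{f_j}(s,a))_{j\in[m]}$, and define $\Pi$ and regularity as before. Then $\Pi\mathbf S=\Pi\mathbf D$. For regular $i$, the event $\mathcal I_i$ forces $\max_t\|\mathbf D(t)\|\ge0.9-\eta$. By Markov's inequality, this has probability less than $1/4$. At most $6d\le m/2$ indices are irregular, so the average of $\mathbb P_i(\mathcal I_i)$ is at most $3/4$. $\square$

## D Proof of the Lower Bound

We prove Theorem 4.3. Set $p=\frac1{10}\sqrt{N/T}$ and $M=T^3$. Then $p\le1/10$ and $Np\le1$.

**Step 1: The instances.** Actions are $a\in\{\pm1\}$. A state is $(x,y,\ell)\in\{\pm1\}^N\times\{\pm1\}\times[2M]$, and its reward is $y$. An instance consists of an index $g\in[N]$ and a balanced coloring $\chi:[2M]\to\{\pm1\}$. Write $z=\chi(\ell)$.

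Let $\mathsf q_z$ be the law under which $x$ is uniform, $y$ has mean $pz$, and $\ell$ is uniform on $\chi^{-1}(z)$, all independently. After action $a$, set $z'=z$ with probability $1-p$, and $z'=ax_g$ otherwise. The next state is drawn from $\mathsf q_{z'}$. All differences between actions are multiples of $\mathsf q_1-\mathsf q_{-1}$, so the control rank is $1$.

The function $V^*=y+(1-p)z$ has mean $z'$ under $\mathsf q_{z'}$. Hence $r+PV^*=V^*+pax_g$, and Assumption 1 holds with
$$J^*=p,\qquad G^*=p(1-ax_g),\qquad\mathrm{sp}(V^*)\le4 .$$
Let $\mathcal H$ consist of these $N$ pairs $(G^*,J^*)$, which do not depend on $\chi$. Draw $g$ and $\chi$ uniformly, and draw $s_1$ from $(\mathsf q_1+\mathsf q_{-1})/2$. It suffices to bound the regret averaged over these draws. By (2.1),
$$\mathbb E\,\mathrm{Reg}(T)\ge\mathbb E\sum_tG^*(s_t,a_t)-4 .$$

**Step 2: The labels carry no information.** Condition on $g$, the past observations, and all values of $z$ so far. The next label repeats an earlier one with probability at most $T/M$. Otherwise, by symmetry, it is uniform among the unseen labels. We may therefore couple the process with one whose labels form an independent uniform sequence of distinct values. The coupling fails with probability at most $T^2/M$, which changes the expected sum of gaps by at most $2pT^3/M\le1$.

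Treat these independent labels as internal randomness of the learner. Let $\mathbb P_g$ be the resulting law of the learner's history for index $g$. Let $\mathbb P_0$ be its law when each $y_t$ is an independent uniform sign.

**Step 3: The information about $g$.** Let $h_{t,g}$ be the conditional mean of $z_t$ under index $g$, given the history before time $t$. We regard it as a function of that history. Then $h_{1,g}=0$, and Bayes' rule gives
$$h_{t+1,g}=(1-p)h_{t,g}+\xi_{t,g}+pa_tx_{t,g},\qquad\xi_{t,g}=\frac{(1-p)\,p\,y_t(1-h_{t,g}^2)}{1+p\,h_{t,g}y_t}.$$
We have $|\xi_{t,g}|\le p$. Averaging over the uniform sign $y_t$ shows that $\mathbb E_0[h_{t,g}\xi_{t,g}]\le0$.

Put $v_t=\mathbb E_0\sum_gh_{t,g}^2$. Since $x_t$ is uniform and independent of $h_t$,
$$\mathbb E_0\sum_gh_{t,g}a_tx_{t,g}\le\mathbb E_0|\langle h_t,x_t\rangle|\le\sqrt{v_t}.$$
Squaring the recursion and summing over $g$ gives
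$$v_{t+1}\le(1-p)^2v_t+2p(1-p)\sqrt{v_t}+4Np^2\le(1-p)v_t+p+4Np^2 .$$
Thus $v_t\le1+4Np\le5$ for all $t$. Under $\mathbb P_g$, the conditional mean of $y_t$ is $ph_{t,g}$. By the chain rule,
$$\frac1N\sum_g\mathrm{KL}(\mathbb P_0\|\mathbb P_g)=\frac1N\sum_{g,t}\mathbb E_0\Big[-\tfrac12\log(1-p^2h_{t,g}^2)\Big]\le\frac{5p^2T}N=\frac1{20}.$$

**Step 4: The regret.** Under $\mathbb P_0$,
$$\frac1N\sum_g\mathbb E_0[a_tx_{t,g}]\le\mathbb E_0\Big|\frac1N\sum_gx_{t,g}\Big|\le\frac1{\sqrt N}\le\frac12 .$$
The inequalities of Pinsker and Jensen then give
$$\frac1N\sum_g\mathbb E_g[a_tx_{t,g}]\le\frac12+2\sqrt{1/40}\le0.82 .$$
The average expected sum of gaps is therefore at least $0.18\,pT\ge\sqrt{NT}/60$. Subtracting the losses from Steps 1 and 2 proves the theorem. $\square$
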